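# The exact bit complexity of sampling a density, and its cost in oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye and Gravel adapted von Neumann's rejection method to the random bit model, using an oracle for the supremum and infimum of a density $f$ on rectangles. Their bound on the expected number of bits exceeds the entropy lower bound by a term that grows with $\sup f$, the dimension and the roughness of $f$. We close this gap. Under the usual entropy conditions, the optimal cost at accuracy $\epsilon$ is $\mathbf E\lceil\log_2(1/((2\epsilon)^df(X)))\rceil+o(1)$, up to a factor $1+o(1)$ in $\epsilon$. Whenever the Devroye–Gravel bound for compact support is finite, a variant of rejection comes arbitrarily close to this optimum, with an expected number of oracle calls bounded independently of $\epsilon$. For logarithmic moduli of continuity we determine the trade-off between bits and calls up to constant factors. We also treat unbounded supports in all dimensions, and we characterize the bounded densities on a cube that the oracle allows one to sample.

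## 1 Introduction

This paper concerns the number $T_\epsilon$ of fair bits needed to generate an *$\epsilon$-approximation* of a random vector $X$ with density $f$ on $\mathbb R^d$. This is an output $X_\epsilon$ that can be coupled with $X$ so that $\|X-X_\epsilon\|_\infty\le\epsilon$ almost surely. The density is accessed through an oracle that returns its supremum and infimum on any closed rectangle. We count bits and oracle calls, and all other computation is free. Logarithms are binary, $K$ and $c$ denote positive absolute constants that may change from line to line, and

$$h=2\epsilon,\qquad u=d\log\frac1h,\qquad \mathcal E(f)=\int f\log\frac1f .$$

Let $f$ be Riemann-integrable on $[0,1]^d$, with $C=\sup f$. Let $\eta_k$ be the difference between its upper and lower Riemann sums on the grid of side $2^{-k}$, and put $\mathcal A(f)=\sum_{k\ge0}\eta_k$. The main theorem of Devroye and Gravel [3, Theorem 3] gives a rejection algorithm with at most $4C+\mathcal A(f)$ expected calls and, for $h\le1$,

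$$\mathbf E(T_\epsilon)\le u+4C(d+1)+(d+1)\mathcal A(f)+3. \tag{1}$$

Their companion paper [2] proves the lower bound $u+\mathcal E(f)$. Given the exact probabilities of cubes, it also obtains the upper bound $u+\mathcal E(f)+2+o(1)$.

We show that the right quantity is

$$\Phi_f(u)=\mathbf E\big\lceil u-\log f(X)\big\rceil .$$

It is a lower bound for every algorithm (section 3). Our main result (section 4) replaces (1) by

$$\mathbf E(T_\epsilon)\le\Phi_f(u+o(1))+Kd\Big(p\log\frac{2C}{p}+\sum_{k\ge0}\min\{\eta_k,p\}\Big)+o(1), \tag{2}$$

using at most $KC/p$ expected calls, where $p\in\{1,\frac12,\frac14,\dots\}$ is at our disposal. Whenever (1) is finite, the middle term of (2) tends to zero with $p$. The idea is to send a starting point injectively to an accepted proposal, so that the bits spent on rejected proposals are kept.

Section 5 gives a lower bound of the same shape for algorithms with few calls. Section 6 attains $\Phi_f$ for arbitrary supports in every dimension. The appendix answers, for this oracle, the question in [3] of whether a universally valid algorithm exists.

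## 2 The discrete case

Knuth and Yao [9] generate a discrete law with at most two bits more than its entropy, on average. Draper and Saad [5] reach the same range by rejection for rational probabilities. Draper, Harris and Saad [4] handle probabilities known only through approximations, and amortize the loss over many samples. We need a vanishing loss on a single sample. Our first tool is a variant of the Knuth–Yao tree.

**Lemma 1.** *Let $(p_i)$ be a probability vector such that, for each $i$, we can compute a sequence increasing to $p_i$. Let $0<\gamma\le1$. There is an exact sampler whose expected number of bits is $\sum_ip_it_i$, where $t_i\le\log(1/p_i)+4$. Moreover, if $1+\gamma\le2^kp_i\le1+3\gamma$ for an integer $k$, then*

$$t_i\le k+\phi(\gamma),\qquad \phi(\gamma)=\sum_{j\ge0}\min\{3\gamma,2^{1-j}\}.$$

*Proof of Lemma 1.* For $j=0,1,\dots$, compute lower bounds $p_{ij}\le p_i$ that are nondecreasing in $j$, nonzero for finitely many $i$, and satisfy $\sum_ip_{ij}\ge1-\gamma2^{-j}$. Put $s_{ij}=2^{-j}\lfloor2^jp_{ij}\rfloor$ and $s_{i,-1}=0$. At depth $j$ of the binary tree, turn $2^j(s_{ij}-s_{i,j-1})$ nodes into leaves labelled $i$. There are enough nodes because $\sum_is_{ij}\le1$.

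We have $0\le p_i-s_{ij}\le\min\{p_i,2^{1-j}\}$, so the sampler is exact. It uses more than $j$ bits with probability $\sum_i(p_i-s_{ij})$. Thus we may take $t_i=\sum_j(p_i-s_{ij})/p_i$, which gives the first bound. Under the additional hypothesis, $p_{ik}\ge2^{-k}$. Hence $p_i-s_{ij}\le3\gamma2^{-k}$ for $j\ge k$, which gives the second. ∎

The second tool is a hierarchical matching like that of Holroyd, Pemantle, Peres and Schramm [6]. Order the indices $s\in\{0,1\}^\lambda$ lexicographically. Some indices are *seeds* and some are *slots*, and an index may be both. At stage $j=0,\dots,\lambda$, cut the indices into consecutive blocks of size $2^j$. In each block, pair the free seeds with the free slots in increasing order until one kind runs out.

**Lemma 2.** *Suppose that $n$ more indices are declared slots. Then, after any given stage, the set of free slots can only grow, the set of free seeds can only shrink, and each changes by at most $n$ elements.*

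*Proof of Lemma 2.* A slot survives a stage exactly when its rank among the free slots of its block exceeds the number of free seeds there. The rule for seeds is symmetric. Both inclusions follow by induction on the stage. The number of free slots minus the number of free seeds always equals the number of slots minus the number of seeds, so the two changes add up to $n$. ∎

The third tool is pairwise independence, used to save bits as in Chor and Goldreich [1]. Let $\mu$ denote the fair-coin measure on binary strings. For $s\in\{0,1\}^\lambda$ and an infinite string $b$, define the usual convolution

$$(s*b)_i=\sum_{j=1}^\lambda s_jb_{i+j-1}\bmod 2 .$$

It is linear in $s$, and its first $n$ bits are determined by the first $n+\lambda$ bits of $b$. If $s\ne0$ and $b$ is uniform, then $s*b$ is uniform, since each of its bits involves a new bit of $b$. Hence, for independent uniform $z$ and $b$, the strings $z\oplus s*b$ are uniform and pairwise independent.

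Finally, we use a result of Nacu and Peres [11, Theorem 2 and Proposition 21]. Let $g:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. Then tosses of a coin of unknown bias $x\in I$ can simulate a coin of bias $g(x)$, and the number of tosses has exponential tails uniformly in $x$. Apply this to $g(x)=1/(4x)$ on $[3/8,1/2]$, after multiplying each toss by a fair bit. We obtain:

**(NP)** *A coin of unknown bias $w\in[3/4,1]$ yields a coin of bias $1/(2w)$, using at most $K$ tosses and $K$ fair bits on average.*

## 3 A lower bound for all algorithms

The algorithms in this section may know $f$ completely.

**Theorem 1.** *Suppose that $\mathbf E|\log f(X)|<\infty$. For every $\delta>0$, any algorithm that returns an $\epsilon$-approximation has*

$$\mathbf E(T_\epsilon)\ge\Phi_f(u-\delta)-o(1)\qquad(\epsilon\downarrow0),$$

*where the $o(1)$ term does not depend on the algorithm.*

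**Remark 1.** The function $\Phi_f(u)-u-\mathcal E(f)$ has period one, values in $[0,1)$ and mean $1/2$. Thus Theorem 1 raises the bound of [2] by half a bit on average over $u$. If $f(X)$ has no atoms, then $\Phi_f$ is uniformly continuous and $\delta$ can be dropped. For bounded nonincreasing densities on a half-line, $\Phi_f$ appears implicitly as an upper bound in the analysis of inversion in [2, Theorem 5].

*Proof of Theorem 1.* Let $M_h(x)$ be the largest average of $f$ over a closed cube of side $h$ containing $x$. Suppose that a run reads $k$ bits and outputs $y$. Then

$$2^{-k}\le\mathbf P\{X_\epsilon=y\}\le\mathbf P\{\|X-y\|_\infty\le\epsilon\}.$$

Under the coupling, $X$ lies in this last cube. Therefore

$$T_\epsilon\ge\lceil u-\log f(X)-Z\rceil,\qquad Z=\log^+\frac{M_h(X)}{f(X)} .$$

Lebesgue's differentiation theorem gives $Z\to0$ almost surely. Since $M_h(x)\le h^{-d}\int_{\|y-x\|_\infty\le h}f(y)\,dy$, we also have $\mathbf E2^Z\le1+\int M_h\le1+2^d$. Hence $\mathbf EZ\to0$, and we conclude from

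$$\mathbf E(T_\epsilon)\ge\Phi_f(u-\delta)-\mathbf E\big((Z+1)\mathbf 1_{\{Z>\delta\}}\big).\qquad∎$$

Accordingly, we define the *excess* of an algorithm on $f$ as

$$\operatorname{exc}(f)=\sup_{\delta>0}\ \limsup_{\epsilon\downarrow0}\big(\mathbf E(T_\epsilon)-\Phi_f(u+\delta)\big).$$

## 4 A matching algorithm for densities with compact support

Let $f$ be a Riemann-integrable density on $[0,1]^d$. As in [3], a decision phase that ignores $\epsilon$ produces a uniform point under the graph of $f$, and a second phase produces the output. Our decision phase replaces most restarts by a matching. Using a matching to move to an accepted point without bias is the idea behind the extra head schemes of Liggett [10] and Holroyd and Peres [7].

The parameters are $p\in\{1,\frac12,\frac14,\dots\}$ and integers $\ell\ge0$ and $m\ge\max\{1,\ell,\log(C/p)\}$. Let $\bar C$ be the least power of two with $\bar C\ge C$, and put

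$$r=(d+1)m,\qquad v=\bar C2^{-r},\qquad\theta=\sum_{n\ge1}\eta_{nm}.$$

Note that $\bar C2^{-m}\le p$. Since $\eta_k$ is nonincreasing, $m\theta\le\mathcal A(f)$.

**Boxes.** Halving every side of $[0,1]^d\times[0,\bar C]$ exactly $k$ times gives the quadtree boxes of level $k$. Those of level $m$ have volume $v$. A box $Q\times[y,y']$ is *accepting* if $y'\le\inf_Qf$, *rejecting* if $y\ge\sup_Qf$, and *undecided* otherwise. One call classifies a box, and sub-boxes inherit a decision. The undecided boxes of level $k$ have total volume at most $\eta_k+2\bar C2^{-k}$.

We first call the oracle on the $2^{d\ell}$ cubes of the grid of side $2^{-\ell}$. A box of level $m$ is *sure* if this table shows that it lies below the graph. It is *doubtful* if the table places it neither below nor above. Let $N_0$ be the number of sure boxes.

The doubtful boxes have total volume at most $\eta_\ell+2p$. Let $G$ be the least integer power of two with $G\ge\eta_\ell+2p$, so that $G\le4\bar C$. Name the doubtful boxes by distinct words of length $r_1=\log(G/v)\le r+2$. Unused words count as rejecting.

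An infinite string $z$ now describes a point. Its first $r_1$ bits name a box, and each further group of $d+1$ bits descends one level. To classify $z$ *at precision $n$* is to classify its box of level $nm$. Let $S_n^-$ be the set of strings that are accepting at precision $n$, and $S_n^+$ the set of those that are not rejecting. Put $S=\bigcup_nS_n^-$. Then $S_n^-\subseteq S\subseteq S_n^+$, and

$$\sigma_n:=\mu(S_n^+\setminus S_n^-)\to0,\qquad \sigma:=\sum_{n\ge1}\sigma_n\le\frac{\theta+4p}{G}. \tag{3}$$

Up to a null set, $S$ describes the part of the doubtful boxes under the graph. Because $\int f=1$, we know its measure exactly:

$$\mu(S)=\frac{1-N_0v}{G}\le\rho:=\min\{1,1/G\}.$$

Let $A$ be the set of strings whose first $r_1$ bits form an integer less than $1/v-N_0$. Then $\mu(A)=\mu(S)$. We shall match $A$ to $S$.

**States.** Define the powers of two

$$H=G/p,\qquad L=2^\lambda=16\rho H^2 .$$

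We have $\log H\le m+2$ and $\lambda\le2m+6$. A *state* is a triple $\xi=(t,z,b)$, where $t\in\{0,1\}^\lambda$ and $z,b$ are infinite strings. It determines $L$ proposals

$$z_s=z\oplus(s\oplus t)*b,\qquad s\in\{0,1\}^\lambda,$$

with $z_t=z$.

The *$n$-prefix* of $\xi$ consists of $t$, the first $r_1+(n-1)r$ bits of $z$, and the first $r_1+(n-1)r+\lambda$ bits of $b$. It determines all proposals at precision $n$, and its length is $w_n=2r_1+2\lambda+2(n-1)r\le Knr$. We list the bits of a state so that these prefixes are initial segments. A state is then itself an infinite string.

Given a set $S'$ of strings, run the matching of section 2 with seeds $\{s:z_s\in A\}$ and slots $\{s:z_s\in S'\}$. Let $F_j(S')$ be the set of states for which $t$ is a free seed after stage $j$. Let $R_j(S')$ be the set for which $t$ is a free slot. Write $F=F_\lambda(S)$ and $R=R_\lambda(S)$. If $S'=S$ and the seed $t$ is paired with the slot $t'$, put $\pi(\xi)=(t',z_{t'},b)$.

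**Lemma 3.**

1. *We have $\mu(F_j(S))=\mu(R_j(S))\le\sqrt{\rho2^{-j}}$. In particular, $\mu(F)=\mu(R)\le1/(4H)$.*
2. *If $S'\subseteq S''$, then $F_j(S'')\subseteq F_j(S')$ and $R_j(S')\subseteq R_j(S'')$. Both set differences have measure at most $\mu(S''\setminus S')$.*
3. *The map $\pi$ is a measure-preserving bijection from $\{\xi:z\in A\}\setminus F$ onto $\{\xi:z\in S\}\setminus R$.*

*Proof of Lemma 3.* The change of variables $(t,z,b)\mapsto(t,z_0,b)$ preserves $\mu$. In the new variables, the proposals depend only on $(z_0,b)$, and $t$ is an independent uniform index. For fixed $(z_0,b)$, the map $\pi$ is a bijection from paired seeds to paired slots. This proves part 3. Part 2 follows by averaging Lemma 2.

For part 1, let $D$ be the number of slots minus the number of seeds in a block of size $2^j$. After stage $j$, the block has $D^+$ free slots and $D^-$ free seeds. Pairwise independence and $\mu(A)=\mu(S)\le\rho$ give $\mathbf ED=0$ and $\mathbf ED^2\le2^{j+1}\rho$. Both measures therefore equal $2^{-j-1}\mathbf E|D|\le\sqrt{\rho2^{-j}}$. ∎

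The next two procedures evaluate the matching locally. Prefixes are read only when needed, and no proposal is classified twice at the same precision. We write $B_j$ for the block of stage $j$ that contains $t$.

> **Algorithm 1.** The partner of a state $\xi$ with $z\in A$.
>
> 1. For $j=0,\dots,\lambda$, classify the proposals of $B_j$ at precision 1, and leave the loop if $\xi\notin F_j(S_1^-)$. Keep the last value of $j$.
> 2. For $n=1,2,\dots$, classify the undecided proposals of $B_j$ at precision $n$. If $\xi\in F_j(S_n^+)$, return "unmatched". Otherwise, if all proposals of $B_j$ are decided, return $\pi(\xi)$.

> **Algorithm 2.** Testing whether $\xi\in R$.
>
> 1. Classify $z$ at precisions $1,2,\dots$ until it is decided. If it is rejecting, return "no".
> 2. For $j=0,\dots,\lambda$, classify the proposals of $B_j$ at precision 1, and return "no" if $\xi\notin R_j(S_1^+)$.
> 3. For $n=1,2,\dots$, classify the undecided proposals at precision $n$. Return "yes" if $\xi\in R_\lambda(S_n^-)$, and "no" if $\xi\notin R_\lambda(S_n^+)$.

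**Lemma 4.** *Both procedures halt almost everywhere and are correct. For each, the $\mu$-integral of the number of calls over its domain is at most*

$$V=1+\sigma+\rho L\sigma+\min\big\{\rho L,\ 3\sqrt{\rho L}+L\sigma\big\}.$$

*Algorithm 1 exceeds precision $n$ on a set of measure at most $L\sigma_n$, of which at most $\sigma_n$ lies in $F$. Algorithm 2 exceeds precision $n$ on a set of measure at most $2\sigma_n$.*

*Proof of Lemma 4.* Correctness follows from Lemma 3(2). By (3), almost surely every proposal is eventually decided, and then both procedures stop.

At precision 1, there is one call for $z$ and there are $2^j$ further calls for each stage $j<\lambda$ that is passed. By Lemma 3, stage $j$ is passed on a set of measure at most $\min\{\rho,\sqrt{\rho2^{-j}}+\sigma_1\}$. Summing over $j$ gives the first and last terms of $V$.

A proposal is classified at precision $n+1$ only if it is undecided at precision $n$. For $z$, this contributes at most $\sigma$. The other proposals are examined only if $z\in A$ (Algorithm 1) or $z\in S$ (Algorithm 2). Each is uniform given $(t,z)$, so together they contribute at most $\rho L\sigma$.

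Algorithm 1 exceeds precision $n$ only if some proposal is undecided at that precision. Within $F$, it does so only on $F\setminus F_\lambda(S_n^+)$. Algorithm 2 does so only if $z\in S_n^+\setminus S_n^-$ or $\xi\in R_\lambda(S_n^+)\setminus R_\lambda(S_n^-)$. Now apply Lemma 3(2). ∎

An unmatched state must be replaced by a uniform element of the rare set $R$. Independent trials would spend all the bits that we have saved. Instead, we isolate one hit among pairwise independent trials, as Valiant and Vazirani [13] do, and remove the resulting bias with (NP).

> **Algorithm 3.** A uniform element of $R$. Repeat the following round until it returns.
>
> 1. Take fresh uniform strings $\xi,\xi'$. Apply Algorithm 2 to the $H$ states $\xi\oplus s*\xi'$, $s\in\{0,1\}^{\log H}$. End the round unless exactly one of them, say $\zeta$, lies in $R$.
> 2. Define a coin as follows: take a fresh $\xi''$, and declare heads if no state $\zeta\oplus s*\xi''$ with $s\neq0$ lies in $R$. Let $w(\zeta)$ be its bias.
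> 3. Using (NP), return $\zeta$ with probability $1/(2w(\zeta))$.

**Lemma 5.** *A round returns with probability $H\mu(R)/2$, and what it returns is uniform on $R$. On average, a round uses at most $KHV$ calls and $Kr(1+H\sigma)$ bits.*

*Proof of Lemma 5.* Fix $s$ and put $\zeta=\xi\oplus s*\xi'$. The strings $\zeta$ and $\xi'$ are independent and uniform, and the other tested states are $\zeta\oplus s'*\xi'$ with $s'\ne0$. Summing over $s$, the candidate of step 1 has sub-probability density $Hw(\zeta)\mathbf 1_R(\zeta)$. The union bound gives $w(\zeta)\ge1-H\mu(R)\ge3/4$, so (NP) applies. The returned state has sub-probability density $(H/2)\mathbf 1_R$.

Step 1 is a batch of $H$ tests, each on a uniform state. Given $\zeta$, the coin tosses are independent batches of $H-1$ such tests. By Lemma 4, a batch makes at most $HV$ calls on average, and its largest precision has mean at most $1+2H\sigma$. A batch of largest precision $n$ reads at most $3(w_n+\log H)\le Knr$ bits. Wald's identity and (NP) finish the proof. ∎

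We regard a state as a point carrying the *mark* $(t,b)$, and we give points in sure boxes a mark as well. The $n$-prefix of a marked point consists of its box of level $nm$ and the same mark bits as before. Put

$$c_n=\log(1/v)+w_n-r_1\le Knr .$$

If the point is uniform under the graph and its mark is independent and uniform, then each $n$-prefix with an accepting box has probability $2^{-c_n}$. The second phase converts both the height and the mark into digits of the output.

> **Algorithm 4.** An $\epsilon$-approximation for a density on $[0,1]^d$.
>
> *Decision phase.*
>
> 1. Build the table. Read a uniform integer $I\in\{0,\dots,1/v-1\}$ and the mark bits of a 1-prefix.
> 2. If $I<N_0$, take sure box number $I$. Otherwise, let $I-N_0$ be the first $r_1$ bits of $z$ and take the result of Algorithm 1. If that result is "unmatched", take the result of Algorithm 3 instead.
>
> *Output phase.* Put $n=\lceil\sqrt{\max\{u,1\}}\rceil$, $M=nm$ and $D=\lceil2^{-M}/h\rceil$.
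>
> 3. Use fresh bits, if necessary, to complete the $n$-prefix of the marked point. Let $Q$ be the base of its box. With one call, find $a_Q$, the infimum of $f$ on $Q$ rounded down to a multiple of $\bar C2^{-M}$.
> 4. If the box is not accepting, complete the first $d$ coordinates of the point to $M+\lceil\log D\rceil$ digits each. Return the centre of the resulting cube.
> 5. Otherwise, let $k\ge c_n$ be the least integer with $J:=a_Q2^{k-dM}\ge D^d$. Take the rank of the prefix among the $a_Q2^{c_n-dM}$ accepting prefixes over $Q$, and append $k-c_n$ fresh bits. This gives $Y\in\{0,\dots,J-1\}$.
> 6. Put $D'=\lfloor J^{1/d}\rfloor$ and cut $Q$ into $(D')^d$ equal cubes. If $Y<(D')^d$, return the centre of cube number $Y$. If not, use fresh bits to choose one of $2^{d\lceil\log D\rceil}$ equal subcubes of $Q$, and return its centre.

**Theorem 2.** *Let $f$ be a Riemann-integrable density on $[0,1]^d$. For all admissible $p,\ell,m$, Algorithm 4 halts almost surely and returns an $\epsilon$-approximation. If $\mathcal A(f)<\infty$, the following also hold.*

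1. *For every $\epsilon$, the expected number of calls is at most*
$$2^{d\ell}+1+K\Big(p+\frac{\eta_\ell\min\{1,\eta_\ell\}}{p}\Big)\Big(1+\frac\theta p\Big),$$
*and $\operatorname{exc}(f)\le Kdm(p+\theta)$.*

2. *If $m\ge\sum_k\min\{1,\eta_k/p\}$, then $\theta\le2p$. With $\ell=0$ and the least admissible such $m$, the expected number of calls is at most $KC/p$, and*
$$\operatorname{exc}(f)\le Kd\Big(p\log\frac{2C}p+\sum_{k\ge0}\min\{\eta_k,p\}\Big).$$

3. *With $p=1$, $\ell=0$ and the least admissible $m$, the expected number of calls is at most $K(C+\mathcal A(f))$, and $\operatorname{exc}(f)\le Kd(\log(2C)+\mathcal A(f))$.*

**Remark 2.** Correctness requires no prior information about $f$. Neither does part 3, which keeps the order of the number of calls in [3] and reduces the dependence on $C$ in (1) from linear to logarithmic. The tuning in part 2 uses the $\eta_k$, which can be replaced throughout by known upper bounds. Without such bounds, the choice $p=\bar C2^{-m}$ still drives the excess to zero as $m\to\infty$, because $m\theta\le m\eta_m+\sum_{k>m}\eta_k\to0$.

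*Proof of Theorem 2.*

**Correctness.** Each sure box is selected with probability $v$. Algorithm 1 receives a state with sub-probability law $G\mu$ on $\{z\in A\}$. By Lemma 3, its matched output has law $G\mu$ on $\{z\in S\}\setminus R$. Algorithm 3 is invoked with probability $G\mu(F)=G\mu(R)$, so by Lemma 5 it supplies the missing law $G\mu$ on $R$. If $\mu(R)=0$, it is almost surely not invoked. Thus the decision phase halts almost surely. Its point is uniform under the graph and carries an independent uniform mark.

At that moment, the $N$-prefix of the marked point is known for some random $N$. Its remaining digits are independent fair bits, given everything read so far. In the matched case, this is because $z_{t'}$ is $z$ shifted by a function of $b$ and of bits already read. In the unmatched case, it is because $\zeta=\xi\oplus s*\xi'$, and the unread bits of $\xi$ are independent of everything else. Replacing the remaining digits by fresh bits in steps 3 and 4 therefore preserves the law.

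Given $Q$, and given that the box is accepting, the first $d$ coordinates of the point are uniform on $Q$. Under the same conditioning, $Y$ is uniform, so a uniform point of the cube selected in step 6 is also uniform on $Q$. Define $X$ to be this new point in the accepting case, and to be the first $d$ coordinates of the marked point otherwise. Then $X$ has density $f$, and it lies in a cube of side at most $h$ centred at the output.

**Oracle calls.** The unconditional expected number of rounds of Algorithm 3 is zero if $\mu(R)=0$, and otherwise it is

$$G\mu(F)\cdot\frac{2}{H\mu(R)}=2p. \tag{4}$$

By Lemmas 4 and 5, the expected number of calls is at most $2^{d\ell}+1+KGV$. Put $g=\min\{1,G\}\ge p$. Then

$$\rho L=16(g/p)^2,\qquad L\sigma\le16(g/p)(4+\theta/p).$$

Hence $V\le K(g/p)(1+\theta/p)$. Since $G\le6\max\{\eta_\ell,p\}$, this gives the first bound of part 1.

**Bits in the decision phase.** Unless Algorithm 3 is invoked, this phase reads exactly $c_N$ bits. Let $W$ be the total number of bits it reads if Algorithm 3 is invoked, and let $W=0$ otherwise. By Lemma 4, the bits read before the invocation contribute at most $KrG(\mu(F)+\sigma)$ to $\mathbf EW$. By Lemma 5 and (4), the rounds contribute at most $Krp(1+H\sigma)$. Using (3) and $G\mu(F)\le p/4$, we get

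$$\mathbf EW\le Kr(p+\theta). \tag{5}$$

Lemma 4 and (5) also give $\mathbf EN<\infty$.

**Bits in the output phase.** By the end of step 3, at most $c_n+W+2r(N-n)^+$ bits have been read. As $\epsilon\downarrow0$, we have

$$\mathbf E(N-n)^+\to0,\qquad c_n=o(u),\qquad D\to\infty,\qquad u':=d\log(2^MD)=u+o(1).$$

Step 4 occurs with probability at most $\eta_M+\bar C2^{-M}$. This is $o(1/n)$, because $(\eta_k)$ is nonincreasing and summable. The step reads at most $u+d$ further bits, and $c_n+d=O(n)$. The fallback in step 6 has conditional probability at most $1-(D'/(D'+1))^d\le d/D$, and it costs $d\lceil\log D\rceil$ bits. Finally, $a_Q\le\bar C$ implies that $k=\lceil u'-\log a_Q\rceil$ for all small $\epsilon$. Writing $a(x)=a_Q$ for $x\in Q$, we obtain

$$\mathbf E(T_\epsilon)-u\le\mathbf EW+\int_{\{a>0\}}a\,\big(\lceil u'-\log a\rceil-u\big)+o(1).$$

Here $a\le f$ and $a\to f$ in $L^1$. Fix $\delta>0$, and let $E=\{a\ge2^{-\delta/2}f>0\}$. The volume of $\{f>0\}\setminus E$ tends to zero, and the integrand is uniformly bounded. On $E$, for small $\epsilon$,

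$$\lceil u'-\log a\rceil-u\le\lceil u+\delta-\log f\rceil-u,$$

and the right side is at most $|\log f|+1+\delta$ in absolute value. By dominated convergence, the integral is at most $\Phi_f(u+\delta)-u+o(1)$. Together with (5), this proves part 1.

**Parts 2 and 3.** Suppose that $m\ge\sum_k\min\{1,\eta_k/p\}$. Then $\eta_m\le p$, since otherwise the sum has $m+1$ terms equal to one. It follows that $\sum_{k>m}\eta_k\le mp$, and

$$\theta\le\eta_m+\frac1m\sum_{k>m}\eta_k\le2p.$$

Part 2 now follows from part 1 and $\eta_0\le C$. If $p=1$, then $\rho L=16$, so $V\le17(1+\sigma)$ and $GV\le K(C+\theta)$. With $m\theta\le\mathcal A(f)$, this proves part 3. ∎

## 5 A lower bound for algorithms with few oracle calls

We now show that a term like the sum in (2) is unavoidable. Let $1\ge\omega_0\ge\omega_1\ge\cdots>0$ tend to zero, and assume that

$$\omega_{k+1}\ge2^{-\alpha}\omega_k\quad\text{for all large }k,\qquad\alpha=\frac1{2d+8}. \tag{6}$$

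Let $\mathcal F_\omega$ be the class of densities on $[0,1]^d$ with $|f(x)-f(y)|\le\omega_k$ whenever $\|x-y\|_\infty\le2^{-k}$.

Consider the algorithms that, for all $f\in\mathcal F_\omega$ and all $\epsilon$, return an $\epsilon$-approximation with at most $q$ expected calls. Let $\operatorname{exc}^*(q)$ be the infimum, over these algorithms, of $\sup_{f\in\mathcal F_\omega}\operatorname{exc}(f)$.

**Theorem 3.** *Put $\ell_+=\lceil3\log q\rceil$ and $\ell_-=\lfloor\log(q/2)/d\rfloor$. For all $q\ge q_0(d,\omega)$,*

$$c\sum_{k\ge0}\min\Big\{\omega_k,\frac{\omega_{\ell_+}^2}{q}\Big\}\le\operatorname{exc}^*(q)\le Kd\sum_{k\ge0}\min\Big\{\omega_k,\frac{\omega_{\ell_-}^2}{q}\Big\}.$$

**Remark 3.** If $\sum_k\omega_k=\infty$, no algorithm has both bounded excess and a bounded expected number of calls on $\mathcal F_\omega$. Thus the summability condition shown to be sufficient in [3, Remark 2] is necessary for these classes. For $\omega_k=(k+1)^{-a}$ with $a>1$, the two bounds agree up to factors depending on $a$ and $d$:

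$$\operatorname{exc}^*(q)\asymp q^{-(1-1/a)}(\log q)^{-2(a-1)} .$$

*Proof of Theorem 3.* For the upper bound, we may assume that $\sum_k\omega_k<\infty$. On $\mathcal F_\omega$ we have $C\le2$ and $\eta_k\le\omega_k$. Take $\ell=\ell_-$. Let $p$ be the least power of two above $K_1\omega_\ell^2/q$, and let $m=\lceil\sum_k\min\{1,\omega_k/p\}\rceil$. By (6), $m\ge\alpha^{-1}\log(1/p)-O(1)$, so these parameters are admissible for large $q$. Theorem 2 gives at most $q/2+K(1+q/K_1)$ calls, which is at most $q$ if $K_1$ is a large constant. The excess is at most $Kdmp$, as required.

For the lower bound, the plan is as follows. On a function whose integral is slightly less than one, an algorithm must sometimes run for a long time. With few calls, it cannot tell such a function from a density. This last step resembles Huber's lower bound for linear Bernoulli factories [8].

Replacing the first few $\omega_k$ by a smaller constant shrinks the class and leaves the sums unchanged for large $q$. So assume that (6) holds for all $k$. Put $\ell=\ell_+$ and $\kappa=2^{-8}$.

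**Step 1: a family of functions.** For $i\ge0$, cut *region* $i$, the interval $[2^{-i-2},2^{-i-1}]$, into $n_i=2^{\ell+4i-2}$ cells of length $2^{-\ell-5i}$. Give each cell a sign $e=\pm1$, and write $s$ for the collection of all signs. On a cell of region $i$, let $\varphi_s$ interpolate linearly the values

$$2^{-i}\omega_\ell\cdot(0,1,0,-1,0,e,0)$$

at seven equally spaced points. Put $\varphi_s=0$ elsewhere.

By (6), $2^{-i}\omega_\ell\le\omega_{\ell+5i}$. Over a distance $2^{-k}$, the function belonging to one cell therefore varies by at most $\omega_{\ell+5i}\min\{2,6\cdot2^{\ell+5i-k}\}\le6\omega_k$. Hence $\varphi_s$ varies by at most $12\omega_k$.

Let $\Lambda(x)$ be the distance from $x$ to $\mathbb Z$. Put $\psi=0$ on $[0,\frac12]$, and let $\psi$ be the Takagi-type function

$$\psi(x)=\sum_{j\ge1}(\omega_j-\omega_{j+1})\Lambda(2^jx)\qquad\text{on }[\tfrac12,1].$$

Over a distance $2^{-k}$, it varies by at most $\sum_{j<k}\omega_j2^{j-k}+\omega_k/2\le2\omega_k$. Define

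$$f_s(x)=1+\kappa\Big(\varphi_s(x_1)+\psi(x_1)-\int_0^1\psi\Big),\qquad x\in[0,1]^d.$$

Then $|f_s-1|\le1/128$. If every region has as many plus as minus signs, then $f_s\in\mathcal F_\omega$. The extreme values on a whole cell do not depend on its sign. Each oracle answer is therefore determined by the signs of at most two cells, those containing the endpoints of the queried range of $x_1$.

We only use accuracies with $h^d=\frac32\,2^{-t}$, where $t$ is an integer tending to infinity. For balanced $s$, we then have $\Phi_{f_s}(u+\frac12)=t$. Also $T_\epsilon\ge t$, because a cube of side $h$ has probability less than $2^{1-t}$.

**Step 2: hiding mass.** Let $J\subseteq[\frac12,1]$ be a dyadic interval of length $2^{-k}$, where $k\ge2$. On $J$, the terms $j<k$ of $\psi$ are affine. The sum of the other terms is nonnegative, vanishes at the endpoints, has mean $\omega_k/4$, and equals $\omega_k/3$ at both trisection points. Hence $\psi$ attains its minimum on $J$ at an endpoint, and its maximum exceeds its mean by at least $\omega_k/12$.

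Let $\chi_J$ be the trapezoid that vanishes outside $J$ and equals one on $J$, except on two end segments of length $|J|/96$. Put

$$\upsilon_J=\chi_J\cdot\big(\max_J\psi-\psi\big).$$

Then $0\le\upsilon_J\le2\omega_k$ and $\int\upsilon_J\ge|J|\omega_k/24$. Over a distance $2^{-j}$, this function varies by at most $2\omega_j$ if $j\le k$, and by at most $2\omega_j+192\cdot2^{k-j}\omega_k\le194\omega_j$ if $j>k$. The bound $194\omega_j$ also holds for a sum of such functions over distinct $J$. Adding any fraction of $\upsilon_J$ to $\psi$ changes neither its maximum nor its minimum on $J$.

Now suppose that $\int f_s=1-\Delta$, where $0<\Delta\le\kappa\omega_k/96$. Declare at most $2^{k-2}$ of the $2^{k-1}$ intervals $J$ *forbidden*. The others have total length at least $1/4$. Add to $f_s$ a suitable fraction of $\kappa\sum_J\upsilon_J(x_1)$, summed over those others, to obtain a density $g$. Since $(12+2+194)\kappa\le1$, we have $g\in\mathcal F_\omega$. The functions $g$ and $f_s$ give the same answer to every query whose two $x_1$-endpoints avoid the interiors of the modified intervals.

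**Step 3: deficient inputs force long runs.** Let $\beta$ be the power of two in $(2^{-20}\omega_\ell/q,\ 2^{-19}\omega_\ell/q]$, and put

$$\beta_i=4^{-i}\beta,\qquad\Delta_i=\kappa\beta\omega_\ell16^{-i}/12 .$$

By (6), $\omega_\ell\ge\frac12\omega_0q^{-3/10}$. For large $q$ and all $i$, it follows that $\beta_in_i$ is an integer and that

$$20q\beta_i^2\le\frac{\Delta_i}8,\qquad\frac{8q}{n_i}\le\frac{\Delta_i}{16},\qquad n_i\le\Delta_i^{-3},\qquad\Delta_i\le\frac1q. \tag{7}$$

Let $k_i$ be the largest $k$ with $\omega_k\ge96\Delta_i/\kappa$. Again by (6),

$$k_i\ge(2d+8)\log(1/\Delta_i)-O_{d,\omega}(1). \tag{8}$$

Fix $i$ and an integer $0\le b\le k_i/2$. Call a run *short* if it halts after at most $t+b$ bits and $n_i/8$ calls, and *long* otherwise. Let $s$ have $n_i/2-\beta_in_i$ plus signs in region $i$ and be balanced elsewhere. Then $\int f_s=1-\Delta_i$. Feed this invalid input to the algorithm, counting any undefined run as long. We claim that, for large $t$ and all such $s$,

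$$\mathbf P\{\text{the run on }f_s\text{ is long}\}\ge\Delta_i/2. \tag{9}$$

Put $D=16d/\Delta_i$ and tile $\mathbb R^d$ by cubes $U$ of side $Dh$. Let $U^+$ be the closed $\epsilon$-neighbourhood of $U$. For small $h$, the cubes $U$ for which $U^+$ meets $[0,1]^d$ have total volume at most 2. Consequently,

$$\sum_U\int_{U^+}f_s\le1-\Delta_i+4\big((1+1/D)^d-1\big)\le1-\Delta_i/2 .$$

If (9) fails, then for some $U$ the short runs with output in $U$ have probability greater than $\int_{U^+}f_s$. This integral is at most $2(D+1)^d2^{-t}$. So at most $3\cdot2^b(D+1)^d$ bit strings of length $t+b$ already witness the inequality.

Apply Step 2 with $k=k_i$. Forbid the intervals whose interior contains an endpoint queried in one of these runs. Also forbid the at most two intervals that meet the projection of $U^+$. The number of forbidden intervals is at most

$$2^bn_i(D+1)^d+2\le2^{\,b+(d+3)\log(1/\Delta_i)+O_d(1)}\le2^{k_i-2},$$

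by (7) and (8), for large $q$. We obtain $g\in\mathcal F_\omega$ that equals $f_s$ on $U^+$ and reproduces all the witnessing runs. On input $g$, we then have $\mathbf P\{X_\epsilon\in U\}>\int_{U^+}g$. No $\epsilon$-approximation can do this, which proves (9).

**Step 4: valid inputs force long runs.** Under $P$, let the signs in each region be uniformly random and balanced, independently across regions. Under $P'$, change region $i$ only, so that it has $n_i/2-\beta_in_i$ plus signs in uniformly random positions. Both laws include the algorithm's bits.

Stop the run just before it exceeds either limit for a short run, and condition on the bits and on the other regions. The run reveals at most $n_i/4$ signs of region $i$. Under $P$, it reveals at most $2q$ of them on average.

Each newly revealed sign is a plus with conditional probability $x\in[\frac13,\frac23]$ under $P$. Under $P'$, this probability is some $x'$ with $|x-x'|\le4\beta_i/3$. The relative entropy of the step, in nats, is at most $(x-x')^2/(x'(1-x'))\le10\beta_i^2$. By the chain rule, the relative entropy between the two laws of the stopped run is at most $20q\beta_i^2\le\Delta_i/8$. Relative entropy dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$, so

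$$\Big(\sqrt{P'\{\text{long}\}}-\sqrt{P\{\text{long}\}}\Big)^2\le\Delta_i/8 .$$

With (9), this gives $P\{\text{long}\}\ge\Delta_i/8$. By Markov's inequality and (7), the probability under $P$ of more than $n_i/8$ calls is at most $\Delta_i/16$. Thus, for large $t$,

$$P\{T_\epsilon>t+b\}\ge\Delta_i/16 .$$

**Step 5: summation.** Given $b\ge0$, choose the least $i$ with $k_i\ge2b$. Then $\Delta_i\ge\min\{\Delta_0,\kappa\omega_{2b}/1536\}$, and therefore

$$\liminf_{t\to\infty}P\{T_\epsilon>t+b\}\ge c\min\{\omega_{2b},\omega_\ell^2/q\}.$$

The law of $s$ under $P$ depends on neither $b$ nor $t$. Sum over $b<B$, and apply the reverse Fatou lemma to the bounded variables $\mathbf E(\min\{T_\epsilon-t,B\}\mid s)$. This gives

$$\sup_{s\text{ balanced}}\operatorname{exc}(f_s)\ge c\sum_{b<B}\min\{\omega_{2b},\omega_\ell^2/q\}.$$

Let $B\to\infty$ and use the monotonicity of $\omega_k$. ∎

## 6 An algorithm for densities with non-compact support

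We now allow any number of calls. Following [2, 3], we assume *Rényi's condition*, that $\lfloor X\rfloor$ has finite entropy, and we assume that $\mathcal E(f)$ is finite. Write $\nu$ for the law of $X$. Call $f$ *accessible* if, for every bounded rectangle $B$, we can compute a sequence increasing to $\nu(B)$.

Let $f_*$ and $f^*$ be the lower and upper semicontinuous envelopes of $f$. By monotone convergence, the lower Riemann sums on $B$ increase to $\int_Bf_*$ under dyadic refinement. So the oracle makes $f$ accessible whenever $\int f_*=1$. This covers every almost everywhere continuous density on $\mathbb R^d$, bounded or not.

The setting of [3, section 5], with an oracle for a ratio of densities, is also covered: use the lower sums of the transformed density. For another random-bit method based on decomposing a density on $[0,1]$, see Nekrutkin [12].

The algorithm adjusts the sizes of the cubes so that their probabilities lie just above powers of two. We may assume that $h\le1/4$.

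> **Algorithm 5.** An $\epsilon$-approximation for an accessible density, with parameter $\gamma\in(0,1]$.
>
> 1. Put $\tau=1/\lceil h^{-1/2}\rceil$ and $D=\lceil\tau/h\rceil$. For the cubes $Q$ of the grid of side $\tau$, compute bounds $0\le p_Q\le\nu(Q)$, finitely many of them nonzero, with $\sum_Qp_Q\ge1-h$.
> 2. If $p_Q=0$, put $D_Q=D$. Otherwise, put
> $$k_Q=\Big\lceil\log\frac{(1+2\gamma)D^d}{p_Q}\Big\rceil,\qquad D_Q=\Big\lfloor\Big(\frac{2^{k_Q}p_Q}{1+2\gamma}\Big)^{1/d}\Big\rfloor .$$
> 3. Cut each $Q$ into $D_Q^d$ equal cubes. By Lemma 1, select one such cube $B$ with probability $\nu(B)$, and return its centre.

**Theorem 4.** *Let $f$ be an accessible density on $\mathbb R^d$ that satisfies Rényi's condition and has finite $\mathcal E(f)$. Given $\delta>0$, choose $\gamma$ with $\log(1+2\gamma)<\delta$ and $\phi(\gamma)\le\delta$. Then Algorithm 5 returns an $\epsilon$-approximation, and*

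$$\mathbf E(T_\epsilon)\le\Phi_f(u+\delta)+\delta+o(1).$$

**Remark 4.** A fully known density is accessible. Thus, under the two entropy conditions, Theorems 1 and 4 place the least possible expected number of bits between $\Phi_f(u-o(1))-o(1)$ and $\Phi_f(u+o(1))+o(1)$. If $f(X)$ has no atoms, it equals $\Phi_f(u)+o(1)$. For the standard exponential law, this is

$$\lfloor u\rfloor+1+2^{u-\lfloor u\rfloor}+o(1).$$

By comparison, [3, Theorem 4] treats $d=1$ and gives $u+\mathcal E(f)+6+o(1)$, to which the cost of the decision phase must be added.

*Proof of Theorem 4.* We have $D\le D_Q\le2D$, so every small cube has side between $h/4$ and $h$. In particular, the output is an $\epsilon$-approximation.

Let $Q\supseteq B$ be the cubes containing $X$. With the notation of Lemma 1, $\mathbf E(T_\epsilon)=\mathbf E(t_B)$. By Lebesgue's differentiation theorem and the bound $\mathbf E(1-p_Q/\nu(Q))\le h$, both $p_Q/\tau^d$ and $\nu(B)/|B|$ tend to $f(X)$ in probability. Since $D\to\infty$,

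$$2^{k_Q}\nu(B)=\frac{2^{k_Q}p_Q}{D_Q^d}\cdot\frac{\nu(B)/|B|}{p_Q/\tau^d}\longrightarrow1+2\gamma$$

in probability. Also $d\log(D/\tau)=u+o(1)$. Hence, on an event whose probability tends to one, Lemma 1 gives

$$t_B\le k_Q+\delta\le\lceil u+\delta-\log f(X)\rceil+\delta .$$

Since $\log f(X)$ is integrable, it remains to show that $(t_B-u)^+$ is uniformly integrable. Let $w(x)$ be the probability of the unit lattice cube containing $x$. The general bound of Lemma 1 gives

$$t_B-u\le2d+4+\log\frac{w(X)|B|}{\nu(B)}+\log\frac1{w(X)} .$$

The last term is integrable by Rényi's condition and does not depend on $\epsilon$. The function $w$ is constant on each small cube, so $\mathbf E(w(X)|B|/\nu(B))\le\int w=1$. The positive part of the other logarithm is therefore uniformly integrable. ∎

## 7 Conclusion and outlook

The bit complexity of a density is governed by $\Phi_f$, and the sup/inf oracle suffices to attain it for a wide class of densities. When $\mathcal A(f)<\infty$, a bounded expected number of calls brings us arbitrarily close.

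Unlike (1), our bit bounds are asymptotic in $\epsilon$, with error terms that depend on $f$. Two further questions remain open. The bounds of Theorem 3 do not meet for Hölder classes, and we have not bounded the number of calls for unbounded supports.

## References

[1] B. Chor and O. Goldreich, On the power of two-point based sampling, *J. Complexity* 5 (1989), 96–106.

[2] L. Devroye and C. Gravel, Sampling with arbitrary precision, arXiv:1502.02539. Also circulated as "Random variate generation using only finitely many unbiased, independently and identically distributed random bits".

[3] L. Devroye and C. Gravel, The expected bit complexity of the von Neumann rejection algorithm, *Stat. Comput.* 27 (2017), 699–710; arXiv:1511.02273.

[4] T. L. Draper, D. G. Harris and F. A. Saad, Online random sampling with real probabilities, arXiv:2607.13828.

[5] T. L. Draper and F. A. Saad, Efficient rejection sampling in the entropy-optimal range, arXiv:2504.04267.

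[6] A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm, Poisson matching, *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009), 266–287.

[7] A. E. Holroyd and Y. Peres, Extra heads and invariant allocations, *Ann. Probab.* 33 (2005), 31–52.

[8] M. Huber, Nearly optimal Bernoulli factories for linear functions, *Combin. Probab. Comput.* 25 (2016), 577–591.

[9] D. E. Knuth and A. C. Yao, The complexity of nonuniform random number generation, in *Algorithms and Complexity*, Academic Press, 1976, 357–428.

[10] T. M. Liggett, Tagged particle distributions or how to choose a head at random, in *In and Out of Equilibrium*, Birkhäuser, 2002, 133–162.

[11] Ş. Nacu and Y. Peres, Fast simulation of new coins from old, *Ann. Appl. Probab.* 15 (2005), 93–115.

[12] V. Nekrutkin, Binary decompositions of probability densities and random-bit simulation, *Monte Carlo Methods Appl.* (2020), doi:10.1515/mcma-2020-2063.

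[13] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47 (1986), 85–93.

## Appendix A. Semicontinuity and the sup/inf oracle

Here all densities are bounded and vanish outside $[0,1]^d$. Call an oracle algorithm *sound* if its output is an $\epsilon$-approximation for every such density and every $\epsilon$ for which it halts almost surely.

**Theorem 5.** *Some sound algorithm halts almost surely on $f$ for every $\epsilon>0$ if and only if*

$$\int f_*=1\qquad\text{or}\qquad\int f^*=1 .$$

*A single algorithm serves all these densities and satisfies the bound of Theorem 4.*

**Remark 5.** The examples in [3, Appendix A], on which the quadtree algorithm fails, are uniform densities on closed Cantor sets of positive measure. They satisfy $f=f^*$, so the oracle does suffice to sample them, although our algorithm for them is not a rejection method. On the other hand, no algorithm with this oracle is valid for all densities.

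*Proof of Theorem 5.* For a rectangle $B$, the oracle provides two lower bounds on $\nu(B)$. One is a lower Riemann sum on $B$. The other is one minus an upper Riemann sum on $[0,1]^d\setminus B$. Under refinement, they increase to $\int_Bf_*$ and $1-\int_{B^c}f^*$, respectively. Under either hypothesis, their maximum increases to $\nu(B)$, so Algorithm 5 applies. For an arbitrary density, this algorithm never gives a cube more than its true probability. It is therefore sound.

Conversely, suppose that $\int f_*<1<\int f^*$. Choose $a,a'\in(0,1)$ so that

$$g_1=f_*+(f^*-f_*)\mathbf 1_{\{x_1\le a\}},\qquad g_2=f_*+a'(f^*-f_*)$$

both have integral one. They differ wherever $f_*<f^*$, so their laws are distinct. If these laws have a common $\epsilon$-approximation, then their integrals against any 1-Lipschitz function differ by at most $2\epsilon$. Hence, for small $\epsilon$, they have none.

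Fix such an $\epsilon$ and an algorithm that halts almost surely on $f$. Over all finite bit strings, it queries countably many rectangles. Let $\mathcal N$ be the null set consisting of their boundaries and, for each of them, sequences of points along which $f$ tends to its supremum and its infimum. Redefine $g_1$ and $g_2$ to equal $f$ on $\mathcal N$.

If $x\notin\mathcal N$ belongs to a queried rectangle $B$, then $x$ is interior to $B$, and so

$$\inf_Bf\le f_*(x)\le g_i(x)\le f^*(x)\le\sup_Bf .$$

Thus $f$, $g_1$ and $g_2$ give identical answers in every run. The algorithm halts almost surely on both $g_1$ and $g_2$, with the same output law. That law is wrong for at least one of them, so the algorithm is not sound. ∎
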